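# Bounded-Memory Policy Synthesis for MDPs with PCTL\* Constraints: An Exact Encoding and Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synthesis of stochastic policies for Markov decision processes (MDPs) from PCTL\* specifications, when the policy's memory is bounded in advance and updated deterministically. Baumgartner, Thiébaux and Trevizan gave a non-deterministic tableau algorithm for a prescribed memory structure and left its complexity open. We show that their soundness theorem fails as stated. We replace the tableau by a single system of polynomial constraints whose solutions describe exactly the satisfying policies. Its size is polynomial in the MDP and the number of memory states, and singly exponential in the formula.

Our main result determines the complexity of synthesis for five ways of specifying the memory. With an explicit memory structure or a unary bound on the number of memory states, the problem is PSPACE-complete. With a binary bound, or for policies that remember the last $k$ states with $k$ in unary, it is complete for the succinct existential theory of the reals. With $k$ in binary it is complete for the doubly exponential analogue of that class. The last three lower bounds hold for a fixed PCTL formula and MDPs with a fixed number of states.

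## 1 Introduction

An agent in a Markov decision process chooses actions whose outcomes are random, and policy synthesis asks for a way of choosing them that meets a specification. The logic PCTL\* is an expressive language for such specifications, since it allows temporal operators and probability bounds to be nested freely. For unrestricted policies, synthesis is undecidable already for its fragment PCTL [10].

Baumgartner, Thiébaux and Trevizan [6] therefore fix the policy's memory beforehand. Their motivating example is a policy that remembers the last ten states. Their tableau calculus non-deterministically derives a nonlinear program over the action probabilities, and their main result asserts that the calculus is sound and complete. They give no complexity bound and single this out as the main theoretical question.

We go beyond this result in two ways. The first concerns the algorithm. The calculus accepts a false formula on a two-state Markov chain (Section 5), so its soundness theorem needs repair. We construct one program, deterministically, whose solutions describe all satisfying policies and no others. The construction guesses neither the actions in use nor the truth values of subformulas. It can also synthesize the memory update.

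The second, and main, contribution is a set of matching lower bounds. Remembering the last $k$ states takes exponentially many memory states, and so does a bound written in binary. The program is then exponentially large, and one might hope to exploit its regular structure. We prove that these synthesis problems are as hard as solving *arbitrary* systems of polynomial constraints that can be generated in exponential time. For $k$ in binary the same holds with doubly exponential time. The formula can be a fixed PCTL formula, and the MDP can be fixed except for two probability distributions. For explicitly given memory, in contrast, polynomial space suffices.

On a high level, the reduction works as follows. A fixed formula forces the action probabilities along one path to spell out the computation of a universal machine. This needs only linear relations between probabilities. The machine generates polynomial equations and checks them against a table of real numbers chosen by the policy. It multiplies two entries by entering the table with a probability equal to the first entry and then reading the second. With unlimited memory, a policy could give a different answer each time an entry is read. The memory bound forces it to answer consistently.

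### Related Work

For PCTL, synthesis of memoryless deterministic policies is NP-complete [4], and Kučera and Stražovský [17] decide the memoryless stochastic case through real arithmetic. For richer logics with memoryless stochastic strategies, the known bounds are exponential space for stochastic game logic [3] and space triply exponential in the formula for probabilistic strategy logic [2]. Our counterexample thus does not put decidability in doubt. Bordais et al. [9] study windows that bound the horizon of formulas, whereas ours bound the memory of policies.

Parametric Markov chains are closely related. Li et al. [18] give an exponential-size equation system for one LTL formula over a fixed transition graph. Hutschenreiter et al. [13] treat PCTL in polynomial space by guessing satisfaction sets, an idea we reuse. Junges et al. [14] prove $\exists\mathbb R$-completeness for parametric reachability. The two $\exists\mathbb R$ entries in our classification are therefore expected, apart from the fixed formula and state space. We know of no earlier completeness results for stochastic PCTL or PCTL\* synthesis with succinctly specified memory.

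Several ingredients are borrowed. Eliminating temporal operators one at a time is due to Courcoubetis and Yannakakis [12], and certifying a least solution by a finite expected waiting time is standard. The polynomial-space bound uses Renegar's algorithm [19] in the manner of Koiran and Perifel [16]. Machines were encoded in PCTL probabilities in [10], and stacks in piecewise affine maps in [15]. Our counterexample is modelled on one that Baier et al. [5] give for a different algorithm.

## 2 Preliminaries

We largely use the notation of [6]. An *MDP* $\mathcal M=(S,s_{\rm init},A,P,L)$ has finite sets of states and actions, nonempty sets $A(s)$ of enabled actions, rational transition probabilities $P(s'|s,\alpha)$ written in binary, and a labelling $L$ of states by sets of atomic propositions.

A *skeleton* $(M,m_0,\Delta)$ consists of a finite set of *modes*, an initial mode, and an update function $\Delta\colon M\times S\to M$. A *policy* adds a distribution $\mathrm{act}(m,s,\cdot)$ on $A(s)$, with real probabilities, for every *policy state* $\langle m,s\rangle\in Q=M\times S$. It induces a Markov chain on $Q$ with initial state $q_0=\langle m_0,s_{\rm init}\rangle$. This chain moves from $\langle m,s\rangle$ to $\langle\Delta(m,s),s'\rangle$ with probability $\sum_\alpha \mathrm{act}(m,s,\alpha)P(s'|s,\alpha)$.

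A *run* is an infinite sequence $r$ over $Q$, and $r[2]$ is $r$ without its first element. We write $\Pr_q$ for the measure on runs from $q$.

The modes of the *$k$-window skeleton* are the sequences of at most $k$ states. The initial mode is empty, and $\Delta$ appends the current state and keeps the last $k$ entries.

### 2.1 Policy Synthesis for PCTL\*

State formulas $\phi$ and path formulas $\psi$ are given by
$$\phi ::= \mathit{true}\mid a\mid\neg\phi\mid\phi\wedge\phi\mid \mathbf P_{\sim z}\,\psi,\qquad \psi ::= \phi\mid\neg\psi\mid\psi\wedge\psi\mid\mathbf X\psi\mid\psi\,\mathbf U\,\psi,$$
where ${\sim}\in\{<,\le,>,\ge\}$ and $z\in[0,1]$ is rational. They have their standard meaning in the induced chain. In particular, $q\models\mathbf P_{\sim z}\psi$ iff $\Pr_q(\psi)\sim z$. A policy *satisfies* $\phi$ if $q_0\models\phi$. In *PCTL*, the argument of every $\mathbf P$ is a single $\mathbf X$ or $\mathbf U$ applied to state formulas.

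The *atoms* of a path formula are its maximal state subformulas. Its *temporal subformulas* are its $\mathbf X$- and $\mathbf U$-subformulas that occur outside the atoms. The *width* of $\phi$ is the largest number of temporal subformulas of any argument of $\mathbf P$ in $\phi$. PCTL formulas have width at most 1.

**Definition (Synthesis problem).** The input is an MDP, a state formula $\phi$, and one of the following: an explicit skeleton, a bound $W$ on the number of modes, or a window length $k$. The question is whether some policy with such memory satisfies $\phi$.

The problem of [6] is the one with a given skeleton.

### 2.2 Nonlinear Programs

A *program* is a finite set of polynomial equations and strict or non-strict inequalities with rational coefficients. Its variables range over $[0,1]$.

Let $\exists\mathbb R_0$, $\exists\mathbb R_1$ and $\exists\mathbb R_2$ be the classes of languages that many-one reduce to the existential theory of the reals in time $\mathrm{poly}(n)$, $2^{\mathrm{poly}(n)}$ and $2^{2^{\mathrm{poly}(n)}}$, respectively. The first is the usual class $\exists\mathbb R$. The second contains the succinct class succ-$\exists\mathbb R$ and is contained in non-deterministic exponential time on real RAMs. These two classes coincide [8, Lemma 2], so $\exists\mathbb R_1=\text{succ-}\exists\mathbb R$. From $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ [11] we get
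$$\mathrm{NEXP}\subseteq\exists\mathbb R_1\subseteq\mathrm{EXPSPACE},\qquad \mathrm{2NEXP}\subseteq\exists\mathbb R_2\subseteq\mathrm{2EXPSPACE}.$$
Hardness always refers to polynomial-time many-one reductions.

### 2.3 Useful Facts

**Fact A** [12]. Whether an LTL formula has positive probability from a state of a finite Markov chain depends only on the labelled graph of positive transitions. Deciding whether it has probability 1 is PSPACE-hard.

**Fact B** ([19]; see [16, Theorem 1]). Given $s$ integer polynomials in $n$ variables in dense representation, of degree at most $D$ and with coefficients of at most $\beta$ bits, the sign vectors they attain on $\mathbb R^n$ can be listed in work space $(\log\beta)(n\log(sD))^{O(1)}$.

**Fact C** ([1], after halving all variables). It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms
$$X_i=\tfrac12,\qquad X_i+X_j=X_l,\qquad X_iX_j=\tfrac14$$
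has a solution with all variables in $[\frac14,1]$.

## 3 Constraints and Reductions

### 3.1 Introduction and Overview

Section 3.2 translates a synthesis problem into a program $\Gamma$, and each solution $\sigma$ of $\Gamma$ determines a policy $\pi(\sigma)$. Section 3.3 prepares the translation in the opposite direction. The results are as follows, with proofs in Section 6.

**Theorem 1 (Soundness and completeness).** *Let an MDP $\mathcal M$, a state formula $\phi$ of width $t$, a mode set $M$ with initial mode $m_0$, and optionally an update function $\Delta$ be given. The program $\Gamma$ has degree at most three and is computed deterministically in time $4^t\cdot\mathrm{poly}(|\mathcal M|,|M|,|\phi|)$. The policies $\pi(\sigma)$, for solutions $\sigma$ of $\Gamma$, are exactly the policies that have the given components and satisfy $\phi$.*

**Theorem 2 (Complexity).** *The synthesis problem is complete for the following classes.*

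| Memory specified by | PCTL\* | PCTL, or width at most a fixed $t\ge1$ |
|---|---|---|
| explicit skeleton | PSPACE | $\exists\mathbb R$ |
| mode bound in unary | PSPACE | $\exists\mathbb R$ |
| mode bound in binary | $\exists\mathbb R_1$ | $\exists\mathbb R_1$ |
| window length in unary | $\exists\mathbb R_1$ | $\exists\mathbb R_1$ |
| window length in binary | $\exists\mathbb R_2$ | $\exists\mathbb R_2$ |

**Theorem 3 (Hardness for a fixed formula).** *Each lower bound in the last column holds for a fixed PCTL formula and a family of MDPs that differ only in two transition distributions.*

Since $\exists\mathbb R\ne\text{succ-}\exists\mathbb R$ [8], it follows unconditionally that the problems in the last three rows have no polynomial-time translation into equisatisfiable programs.

### 3.2 Constraints

We rewrite $\mathbf P_{<z}$ as $\neg\mathbf P_{\ge z}$ and $\mathbf P_{\le z}$ as $\neg\mathbf P_{>z}$, so that ${\sim}\in\{\ge,>\}$. The complement of $\sim$ is written $\overline\sim$.

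**Constraints for the policy.** For $q=\langle m,s\rangle\in Q$, $m'\in M$ and $s'\in S$, the program contains
$$\sum_{\alpha\in A(s)}x_q^\alpha=1,\qquad \sum_{m''\in M}d_q^{m''}=1,\qquad d_q^{m'}(1-d_q^{m'})=0,$$
$$T(q,\langle m',s'\rangle)=d_q^{m'}\sum_{\alpha\in A(s)}P(s'|s,\alpha)\,x_q^\alpha .$$
If $\Delta$ is given, we add $d_q^{\Delta(q)}=1$. The policy $\pi(\sigma)$ takes its action probabilities from the $x_q^\alpha$ and its update function from the $d_q^{m'}$. Thus $T$ is its transition matrix.

**Constraints for state formulas.** There is a variable $b_q^\chi$ for each $q=\langle m,s\rangle$ and each state subformula $\chi$ of $\phi$. We set $b_q^a$ to 1 if $a\in L(s)$ and to 0 otherwise, and require
$$b_q^{\mathit{true}}=1,\qquad b_q^{\neg\chi}=1-b_q^\chi,\qquad b_q^{\chi\wedge\chi'}=b_q^\chi b_q^{\chi'},\qquad b_{q_0}^\phi=1. \tag{1}$$
There is also one global variable $\varepsilon$, with the constraint $\varepsilon>0$.

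**Constraints for path formulas.** Each subformula $\mathbf P_{\sim z}\psi$ gets its own copy of the remaining variables. List the temporal subformulas of $\psi$ as $\theta_1,\dots,\theta_\ell$, with subformulas first. Here $\ell\le t$.

A *node of level $j$* is a pair $n=(q,v)\in Q\times\{0,1\}^j$. It stands for the runs from $q$ on which $\theta_1,\dots,\theta_j$ have the truth values $v$. We write $nc$ for $n$ with the bit $c$ appended, and identify the nodes of level 0 with $Q$.

For each node $n=(q,v)$ of level $j$, and each subformula $\chi$ of $\psi$ built by $\neg$ and $\wedge$ from atoms and $\theta_1,\dots,\theta_j$, there is a variable $[\chi]_n$. It is constrained by
$$[\chi]_n=b_q^\chi\ \text{ for atoms},\qquad[\theta_i]_n=v_i,\qquad[\neg\chi]_n=1-[\chi]_n,\qquad[\chi\wedge\chi']_n=[\chi]_n[\chi']_n, \tag{2}$$
where the last two clauses are used for non-atoms only.

A variable $p(n)$ holds the probability of $n$, and variables $K(n,n')$ link nodes of equal level. For $q,q'\in Q$, $1\le j\le\ell$, nodes $n,n'$ of level $j-1$ and $c\in\{0,1\}$, we require
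$$\begin{gathered}p(q)=1,\qquad K(q,q')=T(q,q'),\\ p(n0)+p(n1)=p(n),\qquad K(n0,n'c)+K(n1,n'c)=K(n,n').\end{gathered} \tag{3}$$

**Constraints for $\mathbf X$-formulas.** If $\theta_j=\mathbf X\chi$, we add
$$K(n1,n'c)=K(n,n')[\chi]_{n'},\qquad p(n1)=\sum_{n'}K(n,n')[\chi]_{n'}\,p(n'). \tag{4}$$

**Constraints for $\mathbf U$-formulas.** If $\theta_j=\chi\,\mathbf U\,\chi'$, we add
$$B(n,n')=[\chi]_n(1-[\chi']_n)K(n,n'),\qquad K(n1,n'c)=[\chi']_nK(n,n')+c\,B(n,n'), \tag{5}$$
$$p(n1)=[\chi']_n\,p(n)+\sum_{n'}B(n,n')\,p(n'1),\qquad e(n)=\varepsilon\,p(n1)+\sum_{n'}B(n,n')\,e(n'). \tag{6}$$
The first equation in (6) is the expansion law for $\mathbf U$, and it may have many solutions. The second selects the least one, by demanding a finite expected waiting time for $\chi'$. It takes the place of the loop checks and component analysis of [6].

**Constraints for $\mathbf P$-formulas.** Let $\Pi_q$ abbreviate $\sum_{v\in\{0,1\}^\ell}[\psi]_{(q,v)}\,p(q,v)$, and let $b$ be $b_q^{\mathbf P_{\sim z}\psi}$. We require
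$$b(1-b)=0,\qquad \Pi_q+2(1-b)\sim z,\qquad \Pi_q-2b\mathrel{\overline\sim}z. \tag{7}$$
For $\Pi_q\in[0,1]$, this says that $b$ is the truth value of $\Pi_q\sim z$. This completes $\Gamma$.

### 3.3 Simulating Machines

We describe the reduction in terms of trees with local linear conditions. Lemma 6 will turn such conditions into an MDP and a PCTL formula.

**Weighted trees.** There are three *spine colours* $\mathsf{root},\mathsf{sp}_0,\mathsf{sp}_1$ and two *table colours* $\mathsf{tb}_0,\mathsf{tb}_1$. Let $\Lambda$ be the set of colours other than $\mathsf{root}$.

A *weighted tree* is a nonempty set $V\subseteq\mathsf{root}\,\Lambda^*$ that is closed under nonempty prefixes. The colour of a vertex is its last letter. Each vertex $v$ has *registers* $\rho(v)\in[0,1]^{11}$, and each vertex other than the root has a *weight* $y(v)\in(0,1]$. The *profile* of $v$ consists of the numbers
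$$\rho_i(v),\qquad y(vb),\qquad y(vb)\,\rho_i(vb)\qquad(1\le i\le11,\ b\in\Lambda),$$
where the last two are 0 if $vb\notin V$. The *input* of the tree is $(\rho_1(\mathsf{root}),\rho_2(\mathsf{root}))$.

A *rule* assigns to each colour a Boolean combination of rational linear inequalities in the entries of a profile. A tree *obeys* the rule if the profile of every vertex satisfies the condition for its colour.

Two properties of trees correspond to the two kinds of memory restriction.

- A tree is *$W$-bounded* if the vertices of each colour have at most $W$ different subtrees. The subtree at $v$ includes all registers and weights, except the weight of $v$ itself.
- A tree is *$\ell$-local* if $\rho(v)$ and the numbers $y(vb)$ depend only on the last $\ell$ letters of $v$. If $v$ is shorter, its "last $\ell$ letters" are all of $v$.

**Words.** A binary word $u$ is stored in two registers as
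$$\langle u\rangle=\Big(\sum_iu_i2^{-i},\ 2^{-|u|}\Big).$$
This code determines $u$. Linear inequalities test whether $u$ is empty, has length 1, begins with 1, or consists of zeros. Affine maps prepend a letter, delete a known first letter, and decrement a nonzero $u$ as a binary number of fixed length.

**The machine.** Fix a deterministic machine $\mathcal U$ with two binary stacks, each step of which emits one of the instructions listed below. We take $\mathcal U$ to be universal in the following sense. For each Turing machine $\mathcal C$ that outputs instructions, there is a word $c$ such that $\mathcal U$, started with $cw$ on its first stack, simulates $\mathcal C$ on $w$ with polynomial overhead. It emits the same instructions apart from $\mathsf{skip}$, and it halts if $\mathcal C$ does. Such a machine exists because two stacks simulate a tape.

The instructions act on six numbers $\omega,\kappa,\delta,r_1,r_2,r_3$, which do not influence the computation of $\mathcal U$. Numbers that are not assigned keep their values.

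| Instruction | Effect |
|---|---|
| $\mathsf{skip}$ | none |
| $\mathsf{unit}$ | $(\omega,\kappa,\delta):=(1,0,1)$ |
| $\mathsf{scale}$ | $(\omega,\kappa,\delta):=(r_1,0,r_1)$ |
| $\mathsf{push}_b$, $b\in\{0,1\}$ | $(\kappa,\delta):=((b\omega+\kappa)/2,\ \delta/2)$ |
| $\mathsf{read}_i$, $i\in\{1,2,3\}$ | see below |
| three tests | require $r_1=\frac12$, $r_1+r_2=r_3$, or $r_2=\frac14$, respectively |

**Rule for spine vertices.** The registers hold the codes of the two stacks, a rational code of the control state, and the six numbers. The first stack occupies $\rho_1,\rho_2$. At the root the control state is initial, the second stack is empty, and the six numbers are 0.

A vertex in a halting configuration has no children. Every other spine vertex has exactly one spine child, of either colour. This child has weight 1 and holds the result of the next step of $\mathcal U$ and of the emitted instruction. If the instruction is a test, the test must hold.

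If the instruction is $\mathsf{read}_i$, the vertex also has exactly one table child, and otherwise it has none. Writing $y$ for the weight of this child and $\kappa',\delta',\xi$ for its first three registers, we require
$$y=\omega,\qquad y\kappa'=\kappa,\qquad y\delta'=\delta, \tag{8}$$
and the effect of the instruction is $r_i:=y\xi$.

**Rules for table vertices.** The registers hold the code of a word $u$, then a *value* $\xi\in[\frac14,1]$, and then zeros. There are two variants.

- *Counting.* Only the colour $\mathsf{tb}_0$ is allowed. If $u$ consists of zeros, the vertex has no child. Otherwise it has exactly one, a table vertex of weight 1 whose word is $u$ decremented.
- *Spelling.* The colour is $\mathsf{tb}_b$, where $b$ is the first letter of $u$. If $|u|=1$, the vertex has no child. Otherwise it has exactly one, a table vertex of weight 1 with the same value, whose word is $u$ without its first letter.

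The registers of a child of weight 1 appear in its parent's profile, and so do $y\kappa'$, $y\delta'$ and $y\xi$. All the conditions are therefore Boolean combinations of linear inequalities in the profile. We obtain two fixed rules, the *counting rule* and the *spelling rule*.

## 4 Conclusions and Future Work

One cubic program describes all policies with a given mode set that satisfy a PCTL\* formula. For binary mode bounds and for windows, solving it is optimal up to polynomial-time reductions, even for a fixed PCTL formula. For explicit skeletons, the setting of [6], the problem is PSPACE-complete.

The reductions behind Theorem 3 use exact probability thresholds, stochastic actions and deterministic mode updates. We leave open what happens with a tolerance on the thresholds, with deterministic actions, or with randomized updates. We have not implemented the construction.

## 5 Example

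This example refutes the soundness theorem of [6]. We use the rules and terminology of the long version of that paper. As in its worked example, we understand blocking to require an $\mathbf X$-inference between the blocking node and the blocked node. Nothing in Section 6 depends on this section.

Take one mode, one action and two states $s_0,s_1$, with $a$ true only in $s_1$. Each state moves to either state with probability $\frac12$. Put
$$\eta=\mathbf Xa\wedge\neg\mathbf Xa,\qquad\gamma=\neg(\mathit{true}\,\mathbf U\,\eta),\qquad\phi=\mathbf P_{\le1/2}\,\mathbf X\gamma .$$
Since $\eta$ is contradictory, every run satisfies $\mathbf X\gamma$. Hence $\phi$ is false.

The $\mathbf P$-rule starts a sub-derivation for $\{\mathbf X\gamma\}$, in which we always choose the action to have positive probability. The $\mathbf X$-rule leads to the pivot $\{\gamma\}$ in both states. The $\neg\mathbf U$-rule gives one branch that contains $\neg\mathit{true}$ and closes with ✗. The other branch splits into the poised pivots
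$$\{\mathbf X\neg a,\mathbf X\gamma\}\quad\text{and}\quad\{\mathbf Xa,\mathbf X\gamma\}.$$
Neither is blocked at its first occurrence. Whenever the $\mathbf X$-rule is applied to one of them, one successor has the wrong value of $a$ and closes with ✗. The other returns to $\{\gamma\}$. In particular, the sub-derivation has no ✓-leaf.

Now consider any poised node. If its subtree contains an $\mathbf X$-inference, then it contains an $\mathbf X$-successor that is a 0-deadend, so the node is not ambiguous. Otherwise the subtree ends in a loop leaf whose backlink leaves the subtree. In neither case is the node the root of a BSCC, so the Force operator adds nothing.

All constraints on the formula variables of the sub-derivation are thus homogeneous linear equations in those variables. Setting them all to 0 solves these equations and satisfies the guess $x^{\{\mathbf X\gamma\}}\le\frac12$. The main derivation then ends with ✓, and the final program is satisfiable although $\phi$ is false.

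In $\Gamma$, by contrast, $[\eta]_n=0$ at every node. Constraints (6) force probability 0 for $\mathit{true}\,\mathbf U\,\eta$, and then (3) and (4) force probability 1 for $\mathbf X\gamma$. So $\Gamma$ is unsatisfiable, as it should be.

## 6 Proofs

**Lemma 4.** *Let $B$ be a nonnegative square matrix and $f$ a nonnegative vector such that $y^*=\sum_{i\ge0}B^if$ is finite. Let $R$ be the support of $y^*$, and let a subscript $R$ denote restriction to $R$.*

*(a) If $y,e\ge0$ and $\varepsilon>0$ satisfy $y=f+By$ and $e=\varepsilon y+Be$, then $y=y^*$.*

*(b) The matrix $I-B_R$ is invertible, $y^*_R=(I-B_R)^{-1}f_R$, and some $e^*\ge0$ satisfies $e^*=y^*+Be^*$.*

*Proof.* (a) Iterating the second equation gives $e\ge\varepsilon\sum_{i<N}B^iy$ for all $N$, so $B^Ny\to0$. Iterating the first gives $y=\sum_{i<N}B^if+B^Ny$. Let $N\to\infty$.

(b) We have $0\le B_R^Ny^*_R\le(B^Ny^*)_R\to0$, and $y^*_R$ is strictly positive. So $B_R^N\to0$, and $I-B_R$ has the nonnegative inverse $\sum_iB_R^i$. The equation $y^*=f+By^*$ gives the formula for $y_R^*$. It also shows that $B(n,n')=0$ whenever $n\notin R$ and $n'\in R$. Take $e^*=(I-B_R)^{-1}y_R^*$ on $R$, and $e^*=0$ elsewhere. ∎

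**Lemma 5.** *Fix a subformula $\mathbf P_{\sim z}\psi$, a stochastic matrix $T$, and values $b_q^\chi\in\{0,1\}$ for the atoms of $\psi$. Read the atoms as propositions with these truth values. Then (2)–(6) have a solution in $[0,1]$ for every sufficiently small $\varepsilon>0$. In every solution with $\varepsilon>0$, each $p(n)$ is the probability of the runs that $n$ stands for, and $\Pi_q=\Pr_q(\psi)$.*

*Proof.* Let $\tau_j(r)\in\{0,1\}^j$ list the truth values of $\theta_1,\dots,\theta_j$ on the run $r$. By (2), $[\chi]_{(q,v)}$ is 0 or 1, and it is the truth value of $\chi$ on every run from $q$ with $\tau_j=v$.

The constraints determine $K$ and $B$ uniquely. We claim that for each $q$ and each node $n'=(q',v')$ of level $j$, there is a vector $v$, independent of $T$, such that:

1. $K((q,v),n')=T(q,q')$, and $K((q,\tilde v),n')=0$ for all $\tilde v\ne v$;
2. $\tau_j(qr')=v$ for every run $r'$ from $q'$ with $\tau_j(r')=v'$.

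This is trivial for $j=0$. Suppose that $v$ works for $q$ and $n'$ at level $j-1$, and put $n=(q,v)$. For the node $n'c$, extend $v$ by the bit $[\chi]_{n'}$ if $\theta_j=\mathbf X\chi$, and by the bit $[\chi']_n\vee([\chi]_n\wedge c)$ if $\theta_j=\chi\,\mathbf U\,\chi'$. Property 1 follows from (3)–(5). Property 2 follows from the semantics of $\mathbf X$ and the expansion law for $\mathbf U$. This proves the claim. In particular, all entries of $K$ and $B$ lie in $[0,1]$.

By the claim and the Markov property, every node $n=(q,v)$ of level $j$ and every measurable set $E$ of runs satisfy
$$\Pr\nolimits_q(\tau_j(r)=v,\ r[2]\in E)=\sum_{n'=(q',v')}K(n,n')\,\Pr\nolimits_{q'}(\tau_j(r)=v',\ r\in E). \tag{9}$$

We show by induction on $j$ that the true probabilities satisfy the constraints on $p$ at level $j$, and that no other values do. Level 0 is clear. By (3), it suffices to treat the nodes $n1$, where $n=(q,v)$ has level $j-1$.

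If $\theta_j=\mathbf X\chi$, then (9) with $E=\{r\mid r\models\chi\}$ is the second equation in (4).

If $\theta_j=\chi\,\mathbf U\,\chi'$, put $f(n)=[\chi']_n\,p(n)$. Let $E_i$ be the event that $\chi'$ first holds after exactly $i$ steps and $\chi$ holds at all earlier positions. A run $r$ lies in $E_{i+1}$ iff it satisfies $\chi\wedge\neg\chi'$ and $r[2]\in E_i$. So (9) and induction on $i$ give
$$\Pr\nolimits_q(\tau_{j-1}=v,\ E_i)=(B^if)(n).$$
The true probabilities of the nodes $n1$ therefore form the finite vector $y^*=\sum_iB^if$. By Lemma 4(a), constraints (6) force these values. By Lemma 4(b), they are satisfied by these values and $e=\varepsilon e^*$, which lies in $[0,1]$ for small $\varepsilon$.

Summing over the nodes of the last level gives $\Pi_q=\Pr_q(\psi)$. ∎

**Proof of Theorem 1 (Soundness and completeness).** There are $|Q|^24^j$ pairs of nodes of level $j\le t$, which gives the time bound. The degree bound is seen by inspection.

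Let $\sigma$ be a solution. We show by structural induction that $b_q^\chi$ is the truth value of $\chi$ at $q$ under $\pi(\sigma)$. Propositions and Boolean connectives are immediate. For $\mathbf P_{\sim z}\psi$, the atoms of $\psi$ have the correct values by induction. So $\Pi_q=\Pr_q(\psi)$ by Lemma 5, and (7) gives the claim. Since $b_{q_0}^\phi=1$, the policy satisfies $\phi$.

Conversely, let a policy with the given components satisfy $\phi$. Read off $x$, $d$ and $T$ from it, and let the $b_q^\chi$ be the actual truth values. Choose $\varepsilon$ small enough for all $\mathbf P$-subformulas. Lemma 5 supplies the remaining values, and (1) and (7) hold. ∎

**Lemma 6.** *For every rule there are a PCTL formula $\Phi$ and MDPs $\mathcal M(z_1,z_2)$, for rational $z_1,z_2\in[0,1]$, which differ only in two distributions $(z_i,1-z_i)$, such that the following hold for all $W,\ell\ge1$.*

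*(a) Some policy with at most $W$ modes satisfies $\Phi$ iff some $W$-bounded tree with input $(z_1,z_2)$ obeys the rule.*

*(b) Some $(4\ell-3)$-window policy satisfies $\Phi$ iff some $\ell$-local tree with input $(z_1,z_2)$ obeys the rule.*

*Proof.* *The MDP.* For each colour $a$ there are states $\mathsf{in}_a$, $\mathsf{mid}_a$ and $\mathsf{out}_a$, coins $\mathsf{coin}_{a,i}$ and $\mathsf{coin}'_{a,i}$ for $i\le11$, and gates $\mathsf{gate}_{a,b}$ for $b\in\Lambda$. The initial state is $\mathsf{in}_{\mathsf{root}}$. The transitions are as follows.

- $\mathsf{in}_a$ moves uniformly to one of the states $\mathsf{coin}_{a,i}$ and $\mathsf{mid}_a$.
- $\mathsf{mid}_a$ moves to $\mathsf{out}_a$.
- $\mathsf{out}_a$ moves uniformly to one of the states $\mathsf{coin}'_{a,i}$ and $\mathsf{gate}_{a,b}$.
- Each coin has two *outcome states* of its own, heads and tails, and one action leading to each. As an exception, $\mathsf{coin}_{\mathsf{root},i}$ for $i=1,2$ has a single action, which gives heads with probability $z_i$.
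- $\mathsf{gate}_{a,b}$ has an action *go* leading to $\mathsf{in}_b$, and an action *stop* leading to an outcome state of its own.
- Each outcome state $o$ moves uniformly to one of the absorbing states $(o,1),\dots,(o,H)$. The constant $H$ is chosen below.

Every state is labelled by a proposition of its own. We write $\mathsf{mid}$ and $\mathsf{gate}$ for the disjunctions over all states of these kinds.

*The tree of a policy.* Each word $v\in\mathsf{root}\,\Lambda^*$ with last letter $a$ corresponds to exactly one path from the initial state to $\mathsf{in}_a$. Given a policy, let $V$ contain the words whose paths have positive probability. Mode updates are deterministic, so $v$ determines the modes at the coins and gates that follow its path. Let $\rho_i(v)$ and $\rho_i'(v)$ be the probabilities of heads at $\mathsf{coin}_{a,i}$ and $\mathsf{coin}'_{a,i}$. Let $y(vb)$ be the probability of *go* at $\mathsf{gate}_{a,b}$. Then $(V,\rho,y)$ is a weighted tree with input $(z_1,z_2)$.

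*The formula.* Start at the $\mathsf{out}$-state of $v$, and consider the outcome states that can be reached before the next $\mathsf{mid}$-state. Each is reached along a single path. Their probabilities are fixed positive rational multiples of
$$\rho'_i(v),\quad1-\rho'_i(v),\quad1-y(vb),\quad y(vb)\rho_i(vb),\quad y(vb)(1-\rho_i(vb)).$$
The first two of these sum to 1, and so do the last three. Hence every linear form in the numbers $\rho_i'(v)$, $y(vb)$ and $y(vb)\rho_i(vb)$ is, up to an additive constant, a nonnegative combination of these outcome probabilities.

After scaling, a rational linear inequality in these numbers thus reads $\sum_o\lambda_o\Pr(o)\sim z$, with rational $\lambda_o\in[0,1]$. Suppose that all $\lambda_oH$ are integers, and let $\mathit{goal}$ be the disjunction of the states $(o,i)$ with $i\le\lambda_oH$. Then the inequality is expressed by
$$\mathbf P_{\sim z}(\neg\mathsf{mid}\ \mathbf U\ \mathit{goal}),$$
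or by a truth constant if $z\notin[0,1]$. In this way the rule's condition for colour $a$, with $\rho'(v)$ in place of $\rho(v)$, becomes a PCTL formula $\mathit{rule}_a$.

The same argument applies at the $\mathsf{in}$-state of $v$, with $\mathsf{gate}$ in place of $\mathsf{mid}$. The outcome probabilities there are fixed positive multiples of $\rho_i(v)$, $1-\rho_i(v)$, $\rho_i'(v)$ and $1-\rho_i'(v)$. We obtain a PCTL formula $\mathit{copy}_a$ expressing $\rho(v)=\rho'(v)$.

Let $H$ be a common denominator of the finitely many $\lambda_o$ used, and put
$$\Phi=\mathbf P_{\le0}\Big(\mathit{true}\ \mathbf U\ \bigvee_a\big((\mathsf{in}_a\wedge\neg\mathit{copy}_a)\vee(\mathsf{out}_a\wedge\neg\mathit{rule}_a)\big)\Big).$$
A policy satisfies $\Phi$ iff $\rho'=\rho$ on $V$ and its tree obeys the rule.

*Proof of (a).* The subtree at $v$ is determined by the policy state at the end of the path of $v$. So a policy with at most $W$ modes has a $W$-bounded tree.

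Conversely, given a $W$-bounded tree, number the different subtrees of each colour with numbers from $\{1,\dots,W\}$. Use the number of the current subtree as the mode. The update changes the mode only at $\mathsf{gate}_{a,b}$, where it selects the number of the subtree at the $b$-child, if there is one. The action probabilities are read off the current subtree, with $\rho'=\rho$. Unused entries of the policy are arbitrary. This policy has the given tree.

*Proof of (b).* Let $v=a_1\cdots a_p$. After the path of $v$, an unprimed coin is preceded by $4p-3$ states. A primed coin or a gate is preceded by $4p-1$ states.

If $p<\ell$, the window holds the whole history and is not full. If $p\ge\ell$, it is full, and it begins with $\mathsf{in}_{a_{p-\ell+1}}$ or $\mathsf{out}_{a_{p-\ell+1}}$, respectively. So at each coin or gate, the window and the last $\ell$ letters of $v$ determine one another.

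Hence a window policy has an $\ell$-local tree. Conversely, an $\ell$-local tree consistently prescribes the actions of a window policy that has this tree and satisfies $\rho'=\rho$. ∎

**Proof of Theorem 3 (Hardness for a fixed formula).** Let $\mathcal L\in\exists\mathbb R_j$, where $j\in\{0,1,2\}$. By Fact C, each word $w$ can be mapped to a system $\Sigma_w$ of the form described there, which is solvable iff $w\in\mathcal L$. For some integer constant $c_0\ge1$ this takes time at most $2^g$, where
$$g=c_0\lceil\log_2(|w|+2)\rceil,\qquad g=(|w|+2)^{c_0},\qquad g=2^{(|w|+2)^{c_0}}$$
for $j=0,1,2$, respectively. Let the variables of $\Sigma_w$ be $X_0,\dots,X_{N-1}$, where $N\le2^g$.

*The instruction sequence.* For a word $u$, define two macros.

- $\mathsf{fetch}_i(u)$ consists of $\mathsf{unit}$, then $\mathsf{push}_b$ for the letters $b$ of $u$ from last to first, then $\mathsf{read}_i$.
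- $\mathsf{mult}(u)$ consists of $\mathsf{scale}$, the same pushes, then $\mathsf{read}_2$.

After the pushes we have $(\kappa,\delta)=\omega\langle u\rangle$, by induction on $|u|$. The table child has weight $\omega>0$, so (8) says that it holds the word $u$. If its value is $\xi$, then $\mathsf{fetch}_i(u)$ sets $r_i:=\xi$, and $\mathsf{mult}(u)$ sets $r_2:=r_1\xi$.

Let $h\ge g$. The *address* $u^{(i)}$ of $X_i$ is the $h$-bit representation of $i$ under the counting rule. Under the spelling rule it is this representation followed by $0^h$.

Let $\mathcal C$ be the following machine. Given $w$, and $h$ in binary, it computes $\Sigma_w$. Under the counting rule it first emits $\mathsf{fetch}_1(1^h)$. It then emits one block for each equation and halts:

| Equation | Block |
|---|---|
| $X_i=\frac12$ | $\mathsf{fetch}_1(u^{(i)})$; test $r_1=\frac12$ |
| $X_i+X_{i'}=X_l$ | $\mathsf{fetch}_1(u^{(i)})$; $\mathsf{fetch}_2(u^{(i')})$; $\mathsf{fetch}_3(u^{(l)})$; test $r_1+r_2=r_3$ |
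| $X_iX_{i'}=\frac14$ | $\mathsf{fetch}_1(u^{(i)})$; $\mathsf{mult}(u^{(i')})$; test $r_2=\frac14$ |

The machine $\mathcal U$ simulates $\mathcal C$ in at most $(2^g+h)^{c_1}$ steps, where $c_1$ does not depend on $w$ or $h$. Put $h=c_2g$, where the integer $c_2>c_1$ is so large that $(1+c_2)^{c_1}<2^{c_2-c_1}$. Then $\mathcal U$ halts in fewer than $2^h$ steps.

The number $h$ has polynomially many bits. So the input word of $\mathcal U$ has polynomial length, and its code $(z_1,z_2)$ is computable in polynomial time. From now on, all trees have this input. If such a tree obeys the rule, its spine follows the computation of $\mathcal U$ and has at most $2^h$ vertices.

Call the tree *consistent* if any two table children of spine vertices that hold the same word have the same value. In a consistent tree that obeys the rule, the tests show that the values at the addresses solve $\Sigma_w$.

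Conversely, take a solution of $\Sigma_w$, and answer each read of $u^{(i)}$ with the value of $X_i$. Then all tests hold, all registers stay in $[0,1]$, and all reads have weights in $[\frac14,1]$. So the conditions for spine vertices are met.

*Claim 1. $\Sigma_w$ is solvable iff some $2^h$-bounded tree obeys the counting rule.*

Suppose that such a tree exists. The initial $\mathsf{fetch}_1(1^h)$ creates a path of $\mathsf{tb}_0$-vertices holding all $2^h$ words of length $h$. Their subtrees are pairwise different, so they exhaust the bound. Any other $\mathsf{tb}_0$-vertex must have one of these subtrees, namely the one with the same word. Hence the tree is consistent.

Conversely, take a solution. Give the value of $X_i$ to every table vertex with word $u^{(i)}$, and the value 1 to all other table vertices. Then the subtree at a table vertex depends only on its word, so there are $2^h$ such subtrees. There are at most $2^h$ spine vertices. The tree is therefore $2^h$-bounded, and it obeys the rule.

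*Claim 2. $\Sigma_w$ is solvable iff some $2h$-local tree obeys the spelling rule.*

Suppose that such a tree exists. A read of $u^{(i)}$ creates a path of $2h$ table vertices, all with the same value. The last $2h$ letters of its final vertex spell $u^{(i)}$. By locality, the value depends only on $u^{(i)}$. Hence the tree is consistent.

Conversely, take a solution. It determines a tree that obeys the rule, up to the choice of spine colours. Colour the spine below the root along a binary de Bruijn word of order $h$. This word has length $2^h+h-1$, and its factors of length $h$ are pairwise different.

We check locality. Let the vertex $v$ end in exactly $f$ table colours, where $0\le f\le2h$. The last $2h$ letters of $v$ reveal $f$.

- If $f\le h$, these letters include either $\mathsf{root}$ or the last $h$ letters of the spine part of $v$. In both cases they determine $v$.
- If $f>h$, then $v$ lies on the path created by a read of some $u^{(i)}$. The letters reveal the first $h$ bits of $u^{(i)}$, and hence $i$. The numbers $i$ and $f$ determine the registers of $v$ and the weights of its children.

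So the tree is $2h$-local.

*The reductions.* Apply Lemma 6 to the two rules. Neither rule depends on $\mathcal L$ or $w$. So in each case the formula is fixed, and the MDP is fixed up to $(z_1,z_2)$.

By Claim 1, $w\in\mathcal L$ iff there is a satisfying policy with at most $W=2^h$ modes. For $j=0$, the number $W$ is polynomial in $|w|$ and can be written in unary. For $j=1$, it has polynomially many bits.

By Claim 2, $w\in\mathcal L$ iff there is a satisfying $k$-window policy for $k=8h-3$. For $j=2$, the number $k$ has polynomially many bits. For $j=1$, it can be written in unary. For $j=0$, it is logarithmic in $|w|$. Since $|S|$ is constant, the window skeleton then has at most $(|S|+1)^k=\mathrm{poly}(|w|)$ modes and can be written out explicitly. This covers all five rows. ∎

**Proof of Theorem 2 (Complexity).** Theorem 3 gives all lower bounds except PSPACE-hardness. That follows from Fact A, using one action and one mode.

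For a mode bound $W$, apply Theorem 1 with $M=\{1,\dots,W\}$, $m_0=1$ and $\Delta$ unspecified. Policies with fewer modes can be padded. For a window length, apply it to the window skeleton. The time needed to construct $\Gamma$ is

- polynomial in the first two rows, if the width is bounded;
- exponential in the third and fourth rows;
- doubly exponential in the fifth row.

This gives all upper bounds except membership in PSPACE.

For that, assume that $|Q|$ is polynomial in the input size. A *pattern* consists of an admissible update function, a nonempty set of enabled actions for each policy state, and values in $\{0,1\}$ for all $b_q^\chi$ that satisfy the constraints for state formulas. Patterns have polynomial size, so we can try them in turn.

Fix a pattern, and let $\Omega$ be the set of action distributions $x=(x_q^\alpha)$ whose supports are the chosen sets. By Theorem 1 and Lemma 5, it suffices to decide whether some $x\in\Omega$ satisfies all constraints (7), where $\Pi_q=\Pr_q(\psi)$ and the atoms are read according to the pattern.

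*Eliminating the variables $p(n)$.* Fix a subformula $\mathbf P_{\sim z}\psi$. By the proof of Lemma 5, each entry of $K$ or $B$ is either 0 or the linear form $T(q,q')$ in $x$. Which of the two it is can be computed from the pattern in polynomial time. Let $H$ now be the product of the denominators of the MDP's probabilities.

We construct integer polynomials $F_n$ and $D_j$ in $x$ such that, throughout $\Omega$, we have $D_j\neq0$ and $p(n)=F_n/D_j$ for all nodes $n$ of level $j$. At level 0 they are all 1.

If $\theta_j=\mathbf X\chi$, put $G=H$ and $F_{n1}=\sum_{n'}HK(n,n')[\chi]_{n'}F_{n'}$.

If $\theta_j=\chi\,\mathbf U\,\chi'$, consider the set $R$ of Lemma 4. It consists of the nodes that can reach, along positive entries of $B$, a node $n$ with $[\chi']_n\,p(n)>0$. By Fact A, this set is the same for all $x\in\Omega$. We find it by evaluating the polynomials at the point of $\Omega$ with uniform distributions and solving a reachability problem. Put $C=H(I-B_R)$ and $G=\det C$, with $G=1$ if $R$ is empty. Define
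$$(F_{n1})_{n\in R}=H\operatorname{adj}(C)\,([\chi']_nF_n)_{n\in R},\qquad F_{n1}=0\ \text{ for }n\notin R.$$

In both cases put $D_j=GD_{j-1}$ and $F_{n0}=GF_n-F_{n1}$. Correctness follows from (3), (4) and Lemma 4(b).

*Space usage.* Each level adds at most $|Q|2^t$ to the degrees, and adds at most exponentially many bits to the coefficients. There are at most $t$ levels and polynomially many variables. So all polynomials have dense representations of exponential size.

Substituting suitable powers of two for the variables (Kronecker substitution) turns their sums, products and determinants into the same operations on integers of exponential length. Integer arithmetic, determinants [7] and graph reachability are in uniform NC, and so need space polylogarithmic in the size of their operands. Thus any bit of level $j$ can be computed in polynomial space, given access to the bits of level $j-1$. Recomputing those bits on demand multiplies the space by at most $t$.

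Finally, let $D$ be the denominator at the last level. On $\Omega$, the condition $\Pi_q\sim z$ is equivalent to
$$\Big(\sum_v[\psi]_{(q,v)}F_{(q,v)}-zD\Big)D\sim0.$$
After clearing the denominator of $z$, constraints (7) and membership in $\Omega$ become sign conditions on polynomially many integer polynomials. These have polynomially many variables, and their degrees and coefficient lengths are at most exponential. Fact B decides them in polynomial space, again with the input bits recomputed on demand. ∎

## References

1. M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. *J. ACM* 69(1), 2022.
2. B. Aminof, M. Kwiatkowska, B. Maubert, A. Murano, S. Rubin. Probabilistic strategy logic. *IJCAI*, 2019.
3. C. Baier, T. Brázdil, M. Größer, A. Kučera. Stochastic game logic. *Acta Informatica* 49, 2012.
4. C. Baier, M. Größer, M. Leucker, B. Bollig, F. Ciesinski. Controller synthesis for probabilistic systems. *IFIP TCS*, 2004.
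5. C. Baier, S. Kiefer, J. Klein, D. Müller, J. Worrell. Markov chains and unambiguous automata. arXiv:1605.00950.
6. P. Baumgartner, S. Thiébaux, F. Trevizan. Tableaux for policy synthesis for MDPs with PCTL\* constraints. *TABLEAUX*, 2017. Long version: arXiv:1706.10102.
7. S. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inf. Process. Lett.* 18, 1984.
8. M. Bläser, J. Dörfler, M. Liśkiewicz, B. van der Zander. The existential theory of the reals with summation operators. *ISAAC*, 2024. arXiv:2405.04697.
9. B. Bordais, D. Busatto-Gaston, S. Guha, J.-F. Raskin. Strategy synthesis for global window PCTL. arXiv:2204.14107.
10. T. Brázdil, V. Brožek, V. Forejt, A. Kučera. Stochastic games with branching-time winning objectives. *LICS*, 2006.
11. J. Canny. Some algebraic and geometric computations in PSPACE. *STOC*, 1988.
12. C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM* 42(4), 1995.
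13. L. Hutschenreiter, C. Baier, J. Klein. Parametric Markov chains: PCTL complexity and fraction-free Gaussian elimination. arXiv:1709.02093.
14. S. Junges, J.-P. Katoen, G. A. Pérez, T. Winkler. The complexity of reachability in parametric Markov decision processes. arXiv:2009.13128.
15. P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* 132, 1994.
16. P. Koiran, S. Perifel. VPSPACE and a transfer theorem over the reals. *Comput. Complexity* 18, 2009. arXiv:cs/0610009.
17. A. Kučera, O. Stražovský. On the controller synthesis for finite-state Markov decision processes. *FSTTCS*, 2005.
18. Y. Li, W. Liu, A. Turrini, E. M. Hahn, L. Zhang. An efficient synthesis algorithm for parametric Markov chains against linear time properties. arXiv:1605.04400.
19. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13, 1992.
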